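# Sharp dimension-free guarantees for finding spurious-cue-free samples by predictive uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliance on spurious cues can be reduced by oversampling the samples that lack them. Oh et al. (2022) proved that predictive entropy finds these samples under label noise. Their theorem concerns population least squares on independent, uniformly informative binary features, in sufficiently high dimension. We prove a guarantee that holds in every dimension, for nonlinear classifiers and cue scores, and for features coupled by a latent attribute. Suppose that the classifier and the score respond to the features in the same way up to a factor $M$, and that the error rate is at most $\delta$. Then a sample from the most uncertain $\delta$-fraction has expected within-class score rank $O(\delta^{1/M})$, and its rank exceeds $r$ with probability $O((\delta^{1/M}/r)^{M/(M-1)})$. These exponents are optimal, already in the original model. In that model the required dimension drops to $O(\log(1/\delta))$, which is also optimal. The proof rests on a Brunn–Minkowski type inequality for the biased cube.

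## 1 Introduction

A classifier that relies on a spurious cue, such as the background of an image, tends to fail on the minority of samples in which the cue is missing. A common remedy is to find these *spurious-cue-free* (SCF) samples and retrain with more weight on them. Large loss is the usual criterion, but it also selects mislabeled samples.

The ENtropy-based Debiasing (END) framework of Oh et al. (2022) selects by predictive entropy instead. Its supporting theorem says that the most uncertain $\delta$-fraction of the data mostly has a low *spurious cue score*. The statement gives no rate, and the proof takes the dimension to be at least of order $\delta^{-2}$. It also needs a linear model, a linear score, infinite training data, and independent features that are all informative. In particular, it excludes a background that changes many features at once.

This leaves open how accurate entropy selection is, and which assumptions it needs. The earlier proof uses a normal approximation. We instead combine a selected sample of high score with a sample of low score to form a hybrid of small margin, and then bound the probability of such hybrids from below.

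Our contributions are the following.

1. We bound the entire tail of the rank of a selected sample in every dimension. The bound allows nonlinear models and scores, arbitrarily uneven feature weights, unbalanced classes and dependent features (Theorem 1).
2. We recover the theorem of Oh et al. with explicit constants and logarithmic dimension. For their basic score we remove the assumption that every feature is informative. We also treat a model fitted to $O(\log d)$ noisy samples (Corollaries 1 and 2).
3. We show that the exponents and the logarithmic dimension are optimal (Theorem 2).

## 2 Related works

**Sample selection: loss and uncertainty.** Nam et al. (2020) and Liu et al. (2021) upweight the samples on which a first model fails. Ghaznavi et al. (2024) analyze loss-based group balancing for Gaussian logits. Fazla and Hashemi (2026) show that loss-based scores can be dominated by the spurious attribute, and Horváth et al. (2026) show that they favor corrupted labels. Jo et al. (2026) address both problems by optimal transport reweighting. These works do not bound the cue score of uncertain samples. The closest result we know remains Theorem 1 of Oh et al. (2022), from which we take the model, the score and the rank.

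**Inequalities on the cube: correlation and interpolation.** Our key lemma is related to the inequalities of Harris (1960) and Ahlswede and Daykin (1978), and to the midpoint inequality of Ollivier and Villani (2012). Proving such inequalities by coordinatewise coupling and relative entropy is a known method, which we borrow from Gozlan et al. (2021) and Slomka (2020). Four-function inequalities of related kinds appear in Cordero-Erausquin and Maurey (2017), Halikias et al. (2021) and Madiman et al. (2025). Keller and Klein (2019) prove approximate log-concavity for weighted sums, with a shift by the largest weight, and also use sorting and Abel summation. Our rounding rule modifies systematic sampling (Madow, 1949). To our knowledge, the new step is to run this rounding inside the coupling, so that an arbitrary weight constraint holds exactly at a constant cost in entropy.

## 3 Preliminary: spurious cue score and entropy selection

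Let $X\in\{-1,1\}^d$ be the input, $Z\in\{-1,1\}$ the true label and $Y$ the observed label. Fix signs $\sigma_1,\dots,\sigma_d$. The *cue vector* $\xi\in\{0,1\}^d$ has coordinates $\xi_i=\mathbf 1\{X_i=\sigma_iZ\}$, and $\mu_z$ is its law given $Z=z$. Within a class, $X$ and $\xi$ determine each other.

A *spurious cue score* is a pair of functions $h_{1},h_{-1}:\{0,1\}^d\to\mathbb R$. The *rank* of a sample within its class is
$$R=\mu_Z\big(\{u:h_Z(u)\le h_Z(\xi)\}\big).$$
The SCF samples are those of small rank.

A model is a logit $f:\{-1,1\}^d\to\mathbb R$. On class $z$ we write its margin $zf(X)$ as $g_z(\xi)$, and we put $\mathrm{err}=\mathbb P[Zf(X)<0]$. The predictive entropy $H$ is a strictly decreasing function of $|f|$. Thresholding it therefore gives an event
$$S=\{|f(X)|\le t\},\qquad t\ge0.$$
We call such an event an *entropy selection* if it has positive probability.

In the *toy model* of Oh et al., $Z$ is uniform and the features are independent given $Z$, with
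$$\mathbb P[X_i=1\mid Z=1]=p_i,\qquad \mathbb P[X_i=1\mid Z=-1]=p_i',\qquad p_i,p_i'\in[\epsilon,1-\epsilon].$$
Here $0<\epsilon<1/2$ and $\sigma_i=\operatorname{sign}(p_i-p_i')$, chosen arbitrarily if $p_i=p_i'$. The label is flipped independently with probability $\eta<1/2$. The score is $\sum_i\Lambda(p_i,p_i')X_i$ on class $1$ and $\sum_i\Lambda(p_i',p_i)X_i$ on class $-1$. The function $\Lambda(p,p')$ has the sign of $p-p'$ and is continuous off the diagonal. The basic example is $\Lambda(p,p')=p-p'$.

Their theorem takes $f$ to be the population least-squares fit of $Y$ and assumes the *separation* $|p_i-p_i'|\ge\epsilon$ for every $i$. With $F$ the distribution function of $H$, it states that
$$\mathbb P[R\le\epsilon\mid F(H)\ge1-\delta]\ge1-\epsilon\qquad\text{if }\delta\le\delta_0(\Lambda,\epsilon)\text{ and }d\ge N(\Lambda,\epsilon,\delta).\tag{1}$$

## 4 Sharp rank guarantees via uncertainty

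**Problem setup: data distribution and model hypothesis.** We replace the toy model by two conditions. A *down-set* is a subset of $\{0,1\}^d$ that is closed under changing ones to zeros.

**Definition 1 (Minority condition).** *The data satisfy the $(\epsilon,\pi)$-minority condition if, for each class $z$, there is a product law $\mu_z^0$ with $0<\mu_z^0(u_i=1)\le1-\epsilon$ for all $i$, such that*
$$\mathbb P[Z=z,\ \xi=u]\ge\pi\mu_z^0(u)\ \text{ for all }u,\qquad \mu_z(B)\le\mu_z^0(B)\ \text{ for all down-sets }B.$$

Thus each class contains a group of mass $\pi$ whose cues are independent, and the rest of the class has stochastically more cues. Otherwise the dependence is arbitrary. For instance, a latent background may raise the probabilities of many cues together. The toy model is the case $\mu_z^0=\mu_z$, $\pi=1/2$.

Write $\partial_i g(u)$ for the change in $g$ when $u_i$ goes from $0$ to $1$ with the other coordinates fixed.

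**Definition 2 (Alignment).** *Let $M>1$. The model and the score are $M$-aligned if, for each $z$, after multiplying $h_z$ by a positive constant, there are numbers $b_i$ with*
$$0\le\partial_ig_z(u)\le b_i\le\partial_ih_z(u)\le M\,\partial_ig_z(u)\qquad\text{for all }i,u.$$

For a linear model and score, the ratios of score weights to model weights must be positive and within a factor $M$ of each other. The weights themselves may be arbitrarily uneven.

More generally, $\partial_ig_z\in[c_i,M_1c_i]$ and $\partial_ih_z\in[c_i,M_2c_i]$ give $M=M_1M_2$. Consider a two-layer network $\sum_j a_j\varphi(w_j\cdot x+t_j)$ with activation slopes in $[\lambda,1]$ and $\sigma_ia_jw_{ji}\ge0$. It satisfies the first bound with $c_i=2\lambda\sum_j|a_jw_{ji}|$ and $M_1=1/\lambda$.

Put $\kappa=(1-1/M)^{-M}$, which is at most $4$ when $M\ge2$.

**Theorem 1.** *Assume the $(\epsilon,\pi)$-minority condition and $M$-alignment, and let $C=2\kappa/(\epsilon\pi)$. In every dimension, every entropy selection $S$ with $\delta=\mathbb P[S]\ge\mathrm{err}$ satisfies*
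$$\mathbb P[R\ge r\mid S]\le\Big(\frac{C\delta^{1/M}}{r}\Big)^{\frac M{M-1}}\quad(0<r\le1),\qquad \mathbb E[R\mid S]\le MC\delta^{1/M}.\tag{2}$$
*In particular, for $0<\alpha<1$,*
$$\mathbb P[R\le\alpha\mid S]\ge1-\alpha\qquad\text{whenever }\delta\le C^{-M}\alpha^{2M-1}.\tag{3}$$

The observed label does not appear in the theorem, so noise of any kind matters only through the fitted model. Appendix A.4 gives a version without the condition $\delta\ge\mathrm{err}$.

**Least squares without separation.** The next statement uses the same selection rule as (1), including ties.

**Corollary 1.** *In the toy model, let $f$ be the least-squares fit, and let it be $M$-aligned with the score. Let $0<\delta<1$ and $S=\{F(H)\ge1-\delta\}$. If*
$$\|p-p'\|_2^2\ge8\epsilon^{-1}\log(1/\delta),$$
*then (2) and (3) hold with $C=10\kappa/\epsilon^3$. For the basic score, alignment always holds with $M=1/(2\epsilon)$. Under separation, it holds for every $\Lambda$ with some $M=M(\Lambda,\epsilon)$.*

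Hence (1) holds with $\delta_0=C^{-M}\epsilon^{2M-1}$ and $N=8\epsilon^{-3}\log(1/\delta)$. For the basic score, only the total signal $\|p-p'\|_2$ matters.

**Models fitted to finitely many noisy samples.** Given $n$ independent noisy samples, let $\hat\beta_i$ and $\hat x_i$ be the empirical means of $YX_i$ and $X_i$. Define $\hat f(x)=\sum_i\hat\beta_i(x_i-\hat x_i)$.

**Corollary 2.** *Consider the toy model with separation and the basic score. Let $0<\gamma\le1/2$, $0<\zeta<1$ and*
$$n\ge\frac{2\log(4d/\zeta)}{\gamma^2\epsilon^2(1-2\eta)^2}.$$
*With probability at least $1-\zeta$ over the training set, every entropy selection of $\hat f$ with mass $\delta\ge e^{-\epsilon^2d/24}$ satisfies (2) and (3) on fresh samples, with $M=(1+\gamma)/(1-\gamma)$ and $\pi=1/2$.*

**Optimality.** At $r=\delta^a$, the tail bound in (2) has order $\delta^{(1-aM)/(M-1)}$. Theorem 2 in Appendix A.6 shows that least squares in the toy model attains this exponent for every $a\in(0,1/M]$, up to an arbitrarily small loss. So the exponents in (2) and (3) are the best that depend on $M$ alone. The same theorem shows that (1) can fail when $d$ is a small multiple of $\log(1/\delta)$.

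## 5 Discussion

The accuracy of entropy selection is governed by the mismatch $M$ between the model and the score. The dimension enters Theorem 1 only through the error rate.

Several limits remain. Alignment is a hypothesis for neural networks and for dependent features, and we do not prove that training produces it there. Corollary 2 concerns held-out samples, so it does not address memorization. We do not claim that the constant $C$ is optimal. Finally, a smaller exponent may be available in (3) for a fixed $\epsilon$, or when $d\to\infty$ before $\delta\to0$. Theorem 2(b) shows that even then the exponent cannot in general be less than $M$.

# Appendix

## A Formal theorems and proofs

- A.1 fixes notation, and A.2 treats least squares in the toy model.
- A.3 collects three elementary lemmas.
- A.4 states the general form of Theorem 1, and A.5 proves it and its corollaries.
- A.6 states the sharpness theorem, and A.7 proves it.

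### A.1 Notations

Put $\tau=1/M$. We write $u\wedge v$ for the coordinatewise minimum and $|u|$ for the number of ones in $u$. The Bernoulli relative entropy
$$k_q(x)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$$
is nonnegative and convex in $x$. We use the following standard facts, where $\mu$ is a product law with marginals $q_i\in(0,1)$.

- **Chain rule.** $\mathrm{KL}(\mathrm{law}(W)\|\mu)=\sum_i\mathbb E\,k_{q_i}(\mathbb P[W_i=1\mid W_{<i}])$.
- **Support bound.** A law supported on $A$ has relative entropy at least $\log(1/\mu(A))$ with respect to $\mu$, with equality for $\mu(\cdot\mid A)$.
- **Gibbs inequality.** $k_q(x)+\lambda x\ge-\log(1-q+qe^{-\lambda})$ for all real $\lambda$.
- **Hoeffding's inequality.** A sum of independent terms with ranges of length $2|c_i|$ falls at least $s$ below its mean with probability at most $\exp(-s^2/(2\sum_i c_i^2))$.

### A.2 Least squares in the toy model

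Put $\Delta_i=p_i-p_i'$, $\bar x_i=p_i+p_i'-1$ and $\phi_i=2p_i(1-p_i)+2p_i'(1-p_i')$. Note that $2\epsilon\le\phi_i\le1$. The formula for $f$ below is Proposition 1 of Oh et al.

**Proposition 1.** *If $\Delta\ne0$, the least-squares fit is $f(x)=c\sum_i(\Delta_i/\phi_i)(x_i-\bar x_i)$ for some $c>0$, and $\mathrm{err}\le e^{-\epsilon\|\Delta\|_2^2}$.*

*Proof.* We have $\mathbb E[X\mid Z]=\bar x+Z\Delta$. Hence $\mathrm{Cov}(X)=\mathrm{diag}(\phi)+\Delta\Delta^\top$ and $\mathrm{Cov}(X,Y)=(1-2\eta)\Delta$, while $\mathbb EY=0$. Put $\Gamma=\sum_i\Delta_i^2/\phi_i$. The stated $f$ solves the normal equations with $c=(1-2\eta)/(1+\Gamma)$.

Given $Z$, the variable $Zf/c$ has mean $\Gamma$, and $\sum_i\Delta_i^2/\phi_i^2\le\Gamma/(2\epsilon)$. Hoeffding's inequality gives $\mathrm{err}\le e^{-\epsilon\Gamma}$, and $\Gamma\ge\|\Delta\|_2^2$. ∎

### A.3 Basic lemmas

**Lemma 1.** *Let $0<q\le1-\epsilon$ and $c=\log(\kappa/\epsilon)$. For $0\le l\le m\le1$,*
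$$k_q(l)\le Mk_q(m)+c(m-l).$$

*Proof.* Since $k_q(l)+cl$ is convex in $l$, it suffices to check $l=m$ and $l=0$. The first case follows from $k_q\ge0$.

For the second, note that $e^{-c/M}=(1-\tau)\epsilon^\tau\le(1-\tau)(1-q)^\tau$ and $(1-q)^{1-\tau}\le1-(1-\tau)q$. Therefore
$$1-q+qe^{-c/M}\le(1-q)^\tau\big[(1-q)^{1-\tau}+(1-\tau)q\big]\le(1-q)^\tau.$$
The Gibbs inequality with $\lambda=c/M$ now gives $Mk_q(m)+cm\ge-\log(1-q)=k_q(0)$. ∎

**Lemma 2.** *There is a random sequence $\theta(1),\theta(2),\ldots\in\{0,1\}$ such that $\sum_{j\le n}\theta(j)\le\tau n$ always holds for every $n$, and the numbers $e_j=\tau-\mathbb E\theta(j)$ satisfy $0\le e_j\le\tau$ and $\sum_je_j\le1$.*

*Proof.* Let $U$ be uniform on $[0,1)$, and put
$$Q(n)=\max\{\lfloor\tau n+U\rfloor-1,\,0\},\qquad\theta(j)=Q(j)-Q(j-1).$$
Then $Q(0)=0$ and $Q(n)\le\tau n$. Moreover,
$$0\le\theta(j)\le\lfloor\tau j+U\rfloor-\lfloor\tau(j-1)+U\rfloor\le1.$$
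Since $\mathbb E\lfloor x+U\rfloor=x$, we get $0\le\mathbb E\theta(j)\le\tau$ and $\sum_{j\le n}e_j=\tau n-\mathbb EQ(n)\le1$. ∎

The last lemma is needed only for ties in Corollary 1.

**Lemma 3.** *Let $\mu$ be a product law on $\{0,1\}^m$, $m\ge1$, with marginals in $[\epsilon,1-\epsilon]$. Let $g$ be strictly increasing in each coordinate. Then*
$$\mu(g=t)\le2\epsilon^{-2}\mu(g<t)+e^{-\epsilon m/8}.$$

*Proof.* Changing $u_i$ to $0$ maps $\{g=t,\ u_i=1\}$ injectively into $\{g<t\}$ and multiplies each mass by at least $\epsilon$. Summing over $i$ gives
$$\sum_{u:\,g(u)=t}|u|\,\mu(u)\le m\epsilon^{-1}\mu(g<t).$$
So the points of $\{g=t\}$ with $|u|\ge\epsilon m/2$ have mass at most $2\epsilon^{-2}\mu(g<t)$. The multiplicative Chernoff bound gives $\mu(|u|<\epsilon m/2)\le e^{-\epsilon m/8}$. ∎

### A.4 The entropy theorem

**Theorem 1 (general form).** *Assume the $(\epsilon,\pi)$-minority condition and $M$-alignment. For all $d\ge1$, $t\in\mathbb R$ and $0<r\le1$,*
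$$\mathbb P[Zf(X)\le t,\ R\ge r]\le\Big(\frac{\kappa\,\mathbb P[Zf(X)\le t]}{\epsilon\pi r}\Big)^{\frac M{M-1}}.\tag{4}$$
*Consequently, every entropy selection $S$ of mass $\delta$ satisfies*
$$\mathbb P[R\ge r\mid S]\le\frac1\delta\Big(\frac{\kappa(\delta+\mathrm{err})}{\epsilon\pi r}\Big)^{\frac M{M-1}}.\tag{5}$$

### A.5 Proof of Theorem 1

#### A.5.1 A reduction

The theorem reduces to the following inequality.

**Lemma 4 (Interpolation inequality).** *Let $\mu$ be a product law on $\{0,1\}^d$ with marginals $q_i\in(0,1-\epsilon]$, and let $b\in[0,\infty)^d$. Let $A,B,B'\subseteq\{0,1\}^d$. Suppose that, for all $u\in B$ and $v\in B'$, the set $A$ contains every $w\in\{0,1\}^d$ with*
$$u\wedge v\le w\le v,\qquad b\cdot(w-u\wedge v)\le\tau\,b\cdot(v-u\wedge v).\tag{6}$$
*Then*
$$\mu(B)^{1-\tau}\mu(B')\le\frac\kappa\epsilon\,\mu(A).$$

For down-sets, the Harris inequality gives $\mu(B)\mu(B')\le\mu(A)$, which says nothing about conditional ranks. The gain comes from the exponent $1-\tau$.

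*Proof of Theorem 1 assuming Lemma 4.* Fix a class $z$. Write $g=g_z$ and $h=h_z$, scaled as in Definition 2; scaling does not change ranks. Let $s$ be the least value of $h$ with $\mu_z(h\le s)\ge r$. On this class, $R\ge r$ holds exactly when $h(\xi)\ge s$. Define
$$A=\{g\le t\},\qquad B=\{Mg-h\le Mt-s\},\qquad B'=\{h\le s\}.$$
Alignment makes $Mg-h$ and $h$ nondecreasing, so $B$ and $B'$ are down-sets. Also $\{g\le t,\ h\ge s\}\subseteq B$.

Let $u\in B$ and $v\in B'$, and let $w$ satisfy (6). We use, in turn, the bound $\partial_ig\le b_i$, condition (6), the bound $b_i\le\partial_ih$, and the monotonicity of $Mg-h$:
$$\begin{aligned}
Mg(w)&\le Mg(u\wedge v)+M\,b\cdot(w-u\wedge v)\\
&\le Mg(u\wedge v)+b\cdot(v-u\wedge v)\\
&\le Mg(u\wedge v)+h(v)-h(u\wedge v)\\
&\le(Mg-h)(u)+h(v)\le Mt.
\end{aligned}$$
Thus $w\in A$. Lemma 4 for $\mu_z^0$ and the two parts of Definition 1 give
$$\mu_z(B)^{1-\tau}\,r\le\mu_z^0(B)^{1-\tau}\mu_z^0(B')\le\frac\kappa\epsilon\mu_z^0(A)\le\frac\kappa{\epsilon\pi}\,\mathbb P[Zf(X)\le t].$$
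Since $\mathbb P[Zf(X)\le t,\ R\ge r\mid Z=z]\le\mu_z(B)$, averaging over $z$ proves (4).

For $S=\{|f(X)|\le t\}$ we have
$$S\subseteq\{Zf(X)\le t\}\subseteq S\cup\{Zf(X)<0\},$$
which gives (5). When $\mathrm{err}\le\delta$, (5) gives the tail bound in (2). The bound on the mean follows from
$$\int_0^\infty\min\{1,(r_0/r)^{M/(M-1)}\}\,dr=Mr_0,$$
and (3) follows by taking $r=\alpha$. ∎

#### A.5.2 Proof of Lemma 4

We construct a random point of $A$ and bound its relative entropy. We may assume that $B$ and $B'$ are nonempty and that $b_1\ge\dots\ge b_d$. Write $k_i=k_{q_i}$ and $c=\log(\kappa/\epsilon)$.

**The coupling.** Let $V_1,\dots,V_d$ be independent and uniform on $[0,1)$. Define $\xi$ and $\xi'$ recursively by
$$l_i=\mu(u_i=1\mid u\in B,\ u_{<i}=\xi_{<i}),\qquad \xi_i=\mathbf 1\{V_i<l_i\},$$
$$m_i=\mu(u_i=1\mid u\in B',\ u_{<i}=\xi'_{<i}),\qquad \xi'_i=\mathbf 1\{V_i<m_i\}.$$
Their laws are $\mu(\cdot\mid B)$ and $\mu(\cdot\mid B')$. The chain rule gives
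$$\sum_i\mathbb E\,k_i(l_i)=\log\frac1{\mu(B)},\qquad\sum_i\mathbb E\,k_i(m_i)=\log\frac1{\mu(B')}.\tag{7}$$

Put $D_i=\mathbf 1\{\xi_i=0,\ \xi_i'=1\}$ and $J_i=1+\sum_{j<i}D_j$. The variables $l_i,m_i,J_i$ are functions of $V_{<i}$, and
$$\mathbb E[D_i\mid V_{<i}]=\max\{m_i-l_i,0\}.$$

**The hybrid.** Take the sequence $\theta$ of Lemma 2, independently of $V$, and set
$$W_i=\min\{\xi_i,\xi_i'\}+\theta(J_i)D_i.$$
Then $\xi\wedge\xi'\le W\le\xi'$. As $i$ runs through the indices with $D_i=1$, the counter $J_i$ takes the values $1,2,\ldots$ in order. Lemma 2 therefore gives
$$\sum_{i\le n}\theta(J_i)D_i\le\tau\sum_{i\le n}D_i\qquad\text{for every }n\le d.$$
The weights are nonnegative and nonincreasing, so Abel summation yields
$$\sum_ib_i\theta(J_i)D_i\le\tau\sum_ib_iD_i.$$
This is (6). Hence $W\in A$ almost surely.

**The entropy of the hybrid.** Given $(\theta,V_{<i})$, the bit $W_i$ is Bernoulli with parameter
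$$w_i=\begin{cases}m_i,&\theta(J_i)=1,\\ \min\{l_i,m_i\},&\theta(J_i)=0.\end{cases}$$
The vector $W_{<i}$ is a function of $(\theta,V_{<i})$. The support bound, the chain rule and Jensen's inequality thus give
$$\log\frac1{\mu(A)}\le\mathrm{KL}(\mathrm{law}(W)\|\mu)\le\sum_i\mathbb E\,k_i(w_i).\tag{8}$$

We claim that
$$\mathbb E[k_i(w_i)\mid V_{<i}]\le(1-\tau)k_i(l_i)+k_i(m_i)+c\,\mathbb E[e_{J_i}D_i\mid V_{<i}].\tag{9}$$
If $m_i\le l_i$, then $w_i=m_i$ and (9) is immediate. Suppose that $l_i<m_i$, and write $e=e_{J_i}$. By independence, $\mathbb P[\theta(J_i)=1\mid V_{<i}]=\tau-e$. Applying Lemma 1 to the term $e\,k_i(l_i)$, we obtain
$$\begin{aligned}
\mathbb E[k_i(w_i)\mid V_{<i}]&=(1-\tau+e)k_i(l_i)+(\tau-e)k_i(m_i)\\
&\le(1-\tau)k_i(l_i)+\big(\tau+(M-1)e\big)k_i(m_i)+ce(m_i-l_i).
\end{aligned}$$
Since $e\le\tau$, we have $\tau+(M-1)e\le1$. This proves (9).

Finally, $\sum_ie_{J_i}D_i\le\sum_je_j\le1$. Combining this with (7), (8) and (9) gives
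$$\log\frac1{\mu(A)}\le(1-\tau)\log\frac1{\mu(B)}+\log\frac1{\mu(B')}+c,$$
which is the assertion. ∎

#### A.5.3 Proofs of the corollaries

*Proof of Corollary 1.* By Proposition 1, $\partial_ig_z=2c|\Delta_i|/\phi_i$. For the basic score, $\partial_ih_z=2|\Delta_i|$. Since $2\epsilon\le\phi_i\le1$, alignment holds with $M=1/(2\epsilon)$. Under separation, the pairs $(p_i,p_i')$ and $(p_i',p_i)$ lie in a compact set on which $|\Lambda|$ is continuous and positive. This gives $M(\Lambda,\epsilon)$.

By the definition of $F$, we have $S=\{|f|\le t\}$ for some $t\ge0$ with $\mathbb P[S]\ge\delta$ and $\mathbb P[|f|<t]\le\delta$. Proposition 1 gives $\mathrm{err}\le\delta$, so $\mathbb P[Zf<t]\le2\delta$.

Apply Lemma 3 in each class to the coordinates with $\Delta_i\ne0$. Their number $m$ is at least $\|\Delta\|_2^2$, so $e^{-\epsilon m/8}\le\delta$. Therefore
$$\mathbb P[Zf\le t]\le2\delta+4\epsilon^{-2}\delta+\delta\le5\epsilon^{-2}\delta.$$
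Insert this in (4) with $\pi=1/2$, and divide by $\mathbb P[S]\ge\delta$. This gives the tail bound with $C=10\kappa/\epsilon^3$, and the other two bounds follow as before. ∎

*Proof of Corollary 2.* We have $\mathbb E\hat\beta_i=(1-2\eta)\Delta_i$ and $\mathbb E\hat x_i=\bar x_i$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ all $2d$ averages are within $\gamma\epsilon(1-2\eta)$ of their means. On this event, the numbers $c_i=\hat\beta_i/(1-2\eta)$ satisfy
$$1-\gamma\le c_i/\Delta_i\le1+\gamma,\qquad|\hat x_i-\bar x_i|\le|\Delta_i|/2.$$
The first bound gives alignment with the stated $M$.

Put $\Gamma=\sum_ic_i\Delta_i$, so that $\Gamma\ge\epsilon^2d/2$ and $\sum_ic_i^2\le3\Gamma/2$. For a fresh sample, given $Z$, the variable $Z\hat f/(1-2\eta)$ has mean at least $\Gamma/2$. Hence $\mathrm{err}\le e^{-\Gamma/12}\le e^{-\epsilon^2d/24}$, and Theorem 1 applies. ∎

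### A.6 The sharpness theorem

All examples below are toy models with separation and the least-squares logit, with any $\eta<1/2$. Along each sequence, $\epsilon$ and $\Lambda$ are fixed and $d\to\infty$.

**Theorem 2.**

*(a) Let $M>1$, $0<a\le1/M$ and $\gamma>0$. There is a sequence of $M$-aligned models and entropy selections $S$ with $\mathrm{err}\le\delta=\mathbb P[S]\to0$ and*
$$\mathbb P[R>\delta^a\mid S]\ge\delta^{\frac{1-aM}{M-1}+\gamma}.$$

*(b) Let $M>1$ and $0<c<M$. There is a sequence of $M$-aligned models with $\epsilon=1/5$ such that, for all sufficiently small $\alpha>0$,*
$$\lim_{d\to\infty}\mathbb P[R>\alpha\mid F(H)\ge1-\alpha^c]>\alpha.$$

*(c) There is a sequence of models with $\epsilon=1/5$ in which the maximum-entropy event $S=\{f=0\}$ satisfies $5^{-d}\le\mathbb P[S]\to0$ and $\mathbb P[R>1/2\mid S]\ge1/2$.*

Part (a) matches the tail exponent in (2). With $a=1/M$ it gives $\mathbb E[R\mid S]\ge\delta^{1/M+\gamma}$. For $a$ slightly above $1/(2M-1)$ and $\gamma$ small, its right side exceeds $\alpha=\delta^a$. So the exponent $2M-1$ in (3) cannot be lowered.

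In (c), $S=\{F(H)\ge1-\delta\}$ for $\delta=5^{-d}/2$. Thus $N$ in (1) must be at least of order $\log(1/\delta)$ along a sequence $\delta\to0$. Part (c) also shows that $\mathrm{err}$ cannot be deleted from (5).

### A.7 Proof of Theorem 2

Take $p_i=1-\rho_i$ and $p_i'=\rho_i<1/2$. In either class, cue $i$ is absent with probability $\rho_i$. By Proposition 1, the margin is a positive multiple of
$$\sum_i\psi(\rho_i)(2\xi_i-1),\qquad\psi(\rho)=\frac{1-2\rho}{\rho(1-\rho)}.$$
Both $\psi(\rho)$ and $\rho\psi(\rho)$ are decreasing, and $\psi(\rho)\to\infty$ as $\rho\to0$.

We use two blocks of features with different values of $\rho_i$. Any two positive score weights can then be realized by $\Lambda(p,p')=\operatorname{sign}(p-p')\lambda(|p-p'|)$ with $\lambda$ positive and continuous.

#### A.7.1 The case (a)

Choose $0<a_0<a$ with $(a-a_0)M/(M-1)<\gamma$. Define $L>1$ by $1/a_0=1+(M-1)L$. Fix a small $\rho\le1/4$, and let $\rho'$ solve $\psi(\rho')=L\psi(\rho)$. The two monotonicity properties give $\rho/L\le\rho'<\rho$, so we may take $\epsilon=\rho/L$.

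For an integer $k$, put $T=\lceil MLk\rceil$ and use these blocks:

- Block 1 has $4T$ features with absence probability $\rho$, relative model weight $1$ and score weight $1$.
- Block 2 has $k$ features with absence probability $\rho'$, relative model weight $L$ and score weight $ML$.

This model is $M$-aligned. Let $N_1,N_2$ count the absent cues in the two blocks. The margin is proportional to $4T+Lk-2(N_1+LN_2)$, and the score is a decreasing function of $N_1+MLN_2$. Hence
$$S=\{T\le N_1+LN_2\le3T+Lk\}$$
is an entropy selection.

For a nonempty set $E$ of cue vectors, let $j(E)$ be the least number of absent cues in a member of $E$. Then
$$(2L)^{-d}\rho^{j(E)}\le\mathbb P[E]\le2^d\rho^{j(E)}.$$
Since $d\le(4ML+5)k$, it follows that
$$|\log_\rho\mathbb P[E]-j(E)|\le\omega k,\qquad\omega=\frac{(4ML+5)\log(2L)}{\log(1/\rho)}.\tag{10}$$
We can make $\omega$ arbitrarily small by the choice of $\rho$.

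On $S$ we have $N_1+N_2\ge T-(L-1)k\ge k/a_0$. The choice $N_2=k$, $N_1=\lceil T-Lk\rceil$ shows that $j(S)\le k/a_0+2$. A misclassified vector has $N_1+LN_2>2T$, and so has at least $k/a_0+k$ absent cues. By (10), if $\omega<1/4$, then $\mathrm{err}\le\delta$ for large $k$, and $\delta\to0$.

Now consider $E=\{N_1=T,\ N_2=0\}\subseteq S$, for which $j(E)=T$. A vector with $N_1=1$ and $N_2=k$ has score no larger than the score on $E$. Thus $\log_\rho R\le k+1+\omega k$ on $E$. Letting $k\to\infty$ in (10), we get
$$\limsup\frac{\log R}{\log\delta}\le\frac{1+\omega}{1/a_0-\omega}\ \text{ on }E,\qquad
\limsup\frac{\log\mathbb P[E\mid S]}{\log\delta}\le\frac{ML+\omega}{1/a_0-\omega}-1.$$
At $\omega=0$, the two bounds equal $a_0$ and $(1-a_0M)/(M-1)$. These are strictly below $a$ and $(1-aM)/(M-1)+\gamma$, respectively. Taking $\rho$ small and then $k$ large proves (a). ∎

#### A.7.2 The case (b)

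Use absence probabilities $0.2$ and $0.3$. Choose the block sizes so that the ratio of their contributions to the variance of the margin tends to $M$. Let the ratio of score weight to model weight be $1$ on the first block and $M$ on the second.

By the central limit theorem, the standardized margin and score converge to standard normals $G,G'$ with correlation $\varrho=2\sqrt M/(M+1)$. Also $\mathrm{err}\to0$. The limit in (b) is therefore $\mathbb P[G'>-x\mid G\le-y]$, where $\Phi(-x)=\alpha$, $\Phi(-y)=\alpha^c$ and $\Phi$ is the standard normal distribution function.

For small $\alpha$ we have $\mathbb P[G\ge-y-1\mid G\le-y]\ge1/2$. So the limit is at least
$$\frac12\,\Phi\Big(-\frac{\varrho(y+1)-x}{\sqrt{1-\varrho^2}}\Big).$$
As $\alpha\to0$, we have $y/x\to\sqrt c$, and
$$\varrho\sqrt c-1<\varrho\sqrt M-1=\sqrt{1-\varrho^2}.$$
The lower bound thus eventually exceeds $\Phi(-x)=\alpha$. ∎

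#### A.7.3 The case (c)

Let $k$ be odd. Block 2 has $2k+1$ features with absence probability $3/8$. Block 1 has $k$ features whose absence probability $\rho$ solves
$$\psi(\rho)=\frac{2k+1}k\,\psi(3/8).$$
Since $\psi(0.3)<2\psi(3/8)$ and $\psi(0.2)>3\psi(3/8)$, we have $\rho\in[0.2,0.3]$.

Let $s_1,s_2$ be the sums of $2\xi_i-1$ over the two blocks. The margin is proportional to $(2k+1)s_1+ks_2$. It can vanish only if $k$ divides $s_1$. As $s_1$ is odd and $|s_1|\le k$, the zeros are exactly
$$(s_1,s_2)=\pm(k,-2k-1).$$
So $S$ consists of two cue vectors, each with one block fully present and the other fully absent. In particular, $5^{-d}\le\mathbb P[S]\le2(4/5)^d$.

For infinitely many $k$, the same one of these two vectors has conditional probability at least $1/2$. Restrict to those $k$. Give score weight $20$ to its present block and weight $1$ to the other block. One $\Lambda$ does this for all $k$, since $\lambda$ can be taken constant on $[0.4,0.6]$.

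Write the score as a weighted sum of the $\xi_i$. At the chosen vector it exceeds its class mean by at least $20(0.2)k-(2k+1)\ge k-k=0$ plus a term linear in $k$; explicitly, the excess is at least $4k-(2k+1)=2k-1$. The standard deviation of the score is $O(\sqrt k)$. By Chebyshev's inequality, the rank of this vector tends to $1$, which proves (c). ∎
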